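# Symmetry and the Throughput of First-Fit and Best-Fit under Continuous Resource Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-Fit and Best-Fit fill a server greedily and need no knowledge of the load or of the requirement distribution. Yao, Kowalik and Grosof recently conjectured that First-Fit is throughput-optimal for a single resource whose requirement density is symmetric or decreasing, and they posed the same problem for Best-Fit. We study these questions in their preemptive model with Poisson arrivals.

We prove that First-Fit is throughput-optimal for every centrally symmetric density, with any number of resources and any finite-mean duration distribution. We then prove a converse for one resource and exponential durations. If the density is bounded, and is bounded away from zero on compact subsets of $(0,1)$, then First-Fit can approach full utilization if and only if the density is symmetric. With one resource and exponential durations, Best-Fit is also throughput-optimal for symmetric densities, while the conjecture for decreasing densities fails for both policies: among bounded decreasing densities, each is throughput-optimal only for the uniform distribution on $(0,1]$.

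## 1 Introduction

In a multiresource-job (MRJ) queue, a server runs any set of jobs whose requirements fit within its capacities. Requirements in datacenter traces rarely repeat, which led Yao, Kowalik and Grosof [1] to model them by a continuous distribution. They constructed throughput-optimal families of policies by discretizing the requirements, with a granularity that depends on the load and the distribution.

Greedy policies need no such tuning. First-Fit scans the jobs in arrival order and serves each job that still fits. Best-Fit does the same in decreasing order of requirement. In the simulations of [1], First-Fit stayed stable at very high load under symmetric and under decreasing densities, and its authors conjectured that it is throughput-optimal in both cases. This raises a broader question:

> *For which continuous requirement distributions can greedy packing use the entire server?*

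We show that, under the assumptions below, symmetry is the deciding property.

First, symmetry is sufficient. First-Fit is throughput-optimal for every centrally symmetric density, in every dimension and for general finite-mean durations. Best-Fit is as well, for one resource and exponential durations.

Second, symmetry is necessary. Take one resource, exponential durations, and a bounded density that is locally bounded away from zero on $(0,1)$. If the density is not symmetric, then First-Fit becomes unstable at a utilization strictly below one.

Third, again for one resource and exponential durations, both policies fail to be throughput-optimal for every bounded decreasing density other than the uniform one on $(0,1]$. This includes both decreasing densities simulated in [1].

The negative results share one mechanism. A gap of size at most $y$ can only be used by a job of size at most $y$, and such jobs bring work at rate $O(y)$. We show that near full utilization, without symmetry, greedy packing would create these gaps at more than any constant multiple of that rate.

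This paper is organized as follows:

- Section 2 discusses prior work.
- Section 3 defines the model and the policies.
- Section 4 states the theorems.
- Section 5 proves them.
- Section 6 compares them with the simulations in [1].

## 2 Prior Work

### 2.1 Scheduling with Continuous Requirements

Psychas and Ghaderi [2] characterized the capacity of a cluster with a general requirement distribution. They gave distribution-oblivious policies that attain $1/2$ and $2/3$ of it when requirements are bounded away from zero. The discretized policies of [1] are throughput-optimal for Lipschitz densities. We use one result of [1], and only to interpret Theorem 3.

**Theorem A** ([1, Theorem 4]). *With one resource, unit-mean exponential durations and a weakly decreasing requirement density, every arrival rate $\lambda<1/\mathbb EV$ is stabilized by some policy.*

### 2.2 Greedy Packing

The closest positive results concern bandwidth packing, a one-resource model in which each job occupies a single time slot. Coffman and Stolyar [3] proved that First-Fit and Best-Fit are maximally stable there for symmetric discrete sizes. Lelarge [4] treated symmetric sizes under general input and bounded the queue length in heavy traffic. In our model jobs overlap partially and are repacked after every event, and they may need several resources.

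On the negative side, greedy packing can lose throughput for particular discrete distributions [5]. In static bin packing, First Fit has sublinear waste for uniform sizes on $(0,1]$ [6]. Experiments suggested linear waste for uniform sizes on $(0,b]$ with $b<1$ [7], and Kenyon and Mitzenmacher [8] proved this for Best Fit when $0.66\le b<2/3$. Our theorems concern the queue and do not use these results.

The weights $0,\frac12,1$ in our stability proofs are the familiar dual solutions of fractional matching. We use them in the spirit of the local pooling argument of Dimakis and Walrand [9].

## 3 Model

### 3.1 Basic Notation

We write $x\preceq y$ for the coordinatewise order, $\mathbf 1$ for the all-ones vector, and $|C|$ for the Lebesgue measure of $C$. Given an integer $K$, let $\mathcal X=\{0,1/K,\dots,1\}^d$, and let $\lceil v\rceil$ denote $v$ rounded up to $\mathcal X$.

### 3.2 The Continuous MRJ System

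The server has one unit of each of $d$ resources. Jobs arrive at the times $a_n$ of a Poisson process of rate $\lambda$, and $\tau_n=a_n-a_{n-1}$. Job $n$ has a requirement $V_n\in(0,1]^d$ with law $\mu$ and density $f$, and a duration $D_n>0$ with mean $1$. All of these variables are independent, and the durations are identically distributed. Service is preempt-resume.

A policy is *stable* if the empty state is positive recurrent. It is *throughput-optimal* if it is stable whenever some policy is. The density is *symmetric* if $f(v)=f(\mathbf 1-v)$ almost everywhere.

For $d=1$, we call $f$ *regular with endpoint $b\in(0,1]$* if it is bounded, vanishes on $(b,1]$, and is bounded away from zero on compact subsets of $(0,b)$. Every bounded weakly decreasing density is regular.

### 3.3 The Greedy Policies

We use the definitions in [1, Appendix B]. After every arrival or completion, the policy scans all jobs present. The capacity not yet assigned at a given point of the scan is the *gap*. A job is served if it fits in the current gap and is skipped otherwise. **First-Fit** scans in arrival order. **Best-Fit**, for $d=1$, scans in decreasing order of requirement.

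## 4 Main Results

We begin with a sufficient condition for stability.

**Theorem 1 (Symmetry is sufficient).** *Suppose that*
$$\lambda\int\max\{f(v),f(\mathbf 1-v)\}\,dv<2 .$$
*Then First-Fit is stable, for every $d$ and every duration distribution. If $d=1$ and durations are exponential, Best-Fit is stable too.*

*In these respective settings, the two policies are throughput-optimal for every symmetric density. For $d=1$, they are also throughput-optimal whenever $f(v)\le f(1-v)$ on $(0,\frac12)$, and in particular for increasing densities.*

*Proof Sketch:* We view First-Fit as a packing of the future time axis. If it were unstable, each requirement would see either a bounded or a huge amount of usable time. Only jobs of the first kind can lengthen the busy period, and these are paired whenever their complements are of the first kind too. The proof is in Section 5.3.

For $d=1$, full utilization corresponds to the arrival rate $\lambda^*=1/\mathbb EV$. Our central result says when First-Fit can approach it.

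**Theorem 2 (Symmetry is necessary).** *Let $d=1$, let durations be exponential, and let $f$ be regular with endpoint $1$. If $f$ is symmetric, First-Fit is stable for every $\lambda<\lambda^*$. Otherwise there is $\lambda_0<\lambda^*$ such that First-Fit is unstable for every $\lambda>\lambda_0$.*

Thus, among such densities whose capacity is $\lambda^*$, First-Fit is throughput-optimal exactly for the symmetric ones. As another example, a $\mathrm{Beta}(\alpha,\beta)$ requirement with $\alpha,\beta\ge1$ allows First-Fit to approach full utilization if and only if $\alpha=\beta$.

*Proof Sketch:* A job that has not yet been served has had no influence on the jobs behind it. The gap it leaves on entering service is therefore independent of them. We use this to show that, near full utilization, almost every busy moment has one large job and an almost exact complement in service. The proof is in Section 5.5.

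Finally, we treat decreasing densities, whose support may be a proper subinterval of $(0,1]$.

**Theorem 3 (Decreasing densities).** *Let $d=1$, let durations be exponential, and let $f$ be bounded, weakly decreasing, and not the uniform density on $(0,1]$. Then there is $\lambda_0<\lambda^*$ such that First-Fit and Best-Fit are both unstable for every $\lambda>\lambda_0$.*

By Theorems 1, 3 and A, each policy is throughput-optimal for exactly one bounded decreasing density. Theorem 3 is proved in Sections 5.6 and 5.7. The proofs of Theorems 2 and 3 use compactness and give no numerical value for $\lambda_0$.

## 5 Proofs

### 5.1 Steady-State Facts

A stable system is regenerative and has a stationary version. By Little's law,
$$\mathbb E[\text{number of jobs in service with requirement in }C]=\lambda\mu(C).\tag{1}$$
The server is empty with positive probability. Hence stability requires every coordinate of $\lambda\mathbb EV$ to be less than $1$. For $d=1$ it also requires $\lambda\mu((\frac12,1])<1$.

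Let $d=1$, and let $G$ be the unused capacity in steady state. Then $\mathbb EG=1-\lambda/\lambda^*$. A *saturating sequence* is a sequence of rates $\lambda\uparrow\lambda^*$ at which the policy is stable. To prove the instability claims, it suffices to show that no such sequence exists. Along one we may assume $\lambda\ge1$, and we pass to subsequences without comment. "With high probability" means with probability tending to $1$ along the sequence.

We say that the scan *visits* a set if the gap lies in that set at some point of the scan.

**Lemma 1 (Small gaps).** *Along a saturating sequence, for $0<\eta<y$,*
$$\limsup\mathbb P(\text{the scan visits }(\eta,y])\le\lambda^*\|f\|_\infty\,y .$$

*Proof.* After such a visit, either a job of requirement at most $y$ is served, or $G>\eta$. Apply (1) and $\mathbb EG\to0$. ∎

For a regular density with endpoint $b$ and for $s\in[0,1]$, put
$$k(s)=\lfloor(1-s)/b\rfloor+1 .$$
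This function is left-continuous, and $(k(s)-1)b\le1-s<k(s)b$. Call $s$ *flexible* if $s<1/(k(s)+1)$. In that case $s<(1-s)/k(s)<b$, so $k(s)$ jobs larger than $s$ can leave a gap of exactly $s$. Note that $0$ is flexible.

**Lemma 2.** *Let $f$ be as in Theorem 3. If $s$ is not flexible, then $\mu((s,1])/k(s)<\mathbb EV$.*

*Proof.* By Khinchine's representation, $V=UY$ with $U$ uniform on $(0,1)$ and $Y\in(0,1]$ independent. For $x>0$,
$$\mu((x,1])=\mathbb E(1-x/Y)^+\le\frac{\mathbb EY}{4x}=\frac{\mathbb EV}{2x},$$
with equality only if $Y=2x$ almost surely. Take $k=k(s)$ and $x=1/(k+1)\le s$. Then $\mu((s,1])/k\le\frac{k+1}{2k}\mathbb EV\le\mathbb EV$. Equality throughout forces $k=1$ and $Y=1$, which is the excluded case. ∎

### 5.2 First-Fit as a Packing of the Time Axis

Under First-Fit, a job is unaffected by later arrivals. Let $g_n(u)$ be the gap left at time $u$ by the jobs of index at most $n$. Job $n$ is served during the first $D_n$ units of the set $\{u\ge a_n:g_{n-1}(u)\succeq V_n\}$.

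Let $H_n$ be the time by which all jobs of index at most $n$ have completed. At least one of them is in service throughout $[a_n,H_n)$. The time that job $n$ spends as the oldest job in the system is
$$Z_n=H_n-\max\{H_{n-1},a_n\}\in[0,D_n].$$
Define the *stock* at level $x$ by
$$A_n(x)=|\{u\in[a_n,H_n):g_n(u)\succeq x\}|.$$
It is nonincreasing in $x$, with $A_n(0)=H_n-a_n$ and $A_n(\mathbf 1)=0$.

Job $i$ changes the profile only on a set of measure $D_i$. So, with $\Delta=\sum_{i=n+1}^{n+m}(\tau_i+D_i)$, we have $|A_{n+m}(x)-A_n(x)|\le\Delta$, and
$$A_n(x)>\Delta\ \Longrightarrow\ \text{each of the jobs }n+1,\dots,n+m\text{ with requirement}\preceq x\text{ completes by }H_n.\tag{2}$$

**Lemma 3 (Growth of the busy period).** *Consider a sequence of First-Fit systems with the same job distribution and with $\lambda$ bounded away from $0$. Let $\nu$ be a sequence of indices, possibly random but independent of the input. Suppose that for every fixed $i\ge0$:*

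- *$\mathbb EZ_{\nu+i}\to\zeta$;*
- *$(A_{\nu+i}(x))_{x\in\mathcal X}$ converges in law in $[0,\infty]^{\mathcal X}$ to a limit $A$ that does not depend on $i$, with $A(0)=\infty$ almost surely.*

*For each upward-closed $\Sigma\subset\mathcal X$ with $\mathbf 1\in\Sigma$ and $0\notin\Sigma$, let $w_\Sigma:(0,1]^d\to[0,1]$ have the following property. Whenever $j\ge1$ requirements satisfy $\lceil v_i\rceil\in\Sigma$ and $\sum_iw_\Sigma(v_i)<1$, some $x\in\Sigma$ satisfies $x\preceq\mathbf 1-\sum_iv_i$.*

*Then $\zeta\le\mathbb Ew_\Sigma(V)$, where $\Sigma=\{x:A(x)<\infty\}$ and $V$ is independent of $\Sigma$.*

*Proof.* Fix $m$, define $\Delta$ as above with $n=\nu$, and let $\Sigma_m=\{x:A_\nu(x)\le m^2\}$. Consider the event that $\Delta\le m^2$, that $0\notin\Sigma_m$, and that no $x\in\mathcal X$ has $\sqrt m<A_{\nu+m}(x)\le2m^2$. Take the limit along the sequence and then let $m\to\infty$. The probability of this event tends to $1$, because $\mathbb P(\sqrt m\le A(x)<\infty)\to0$. Likewise, the law of $\Sigma_m$ tends to that of $\Sigma$.

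On this event $a_{\nu+m}<H_\nu$. The interval $[H_\nu,H_{\nu+m})$ is therefore busy throughout and has length $\sum_{i=1}^mZ_{\nu+i}$. By (2), each of the jobs $\nu+1,\dots,\nu+m$ that is served in it has $\lceil V\rceil\in\Sigma_m$.

A time in this interval at which those jobs have total weight below $1$ is counted in $A_{\nu+m}(x)$ for some $x\in\Sigma_m$. For such $x$ we have $A_{\nu+m}(x)\le2m^2$, and hence $A_{\nu+m}(x)\le\sqrt m$. Therefore
$$\sum_{i=1}^mZ_{\nu+i}\le\sum_{i=1}^mD_{\nu+i}\,w_{\Sigma_m}(V_{\nu+i})+(K+1)^d\sqrt m .$$
Off the event, use $Z\le D$ and the uniform integrability of averages of the durations. The $m$ new jobs are independent of $\Sigma_m$. Divide by $m$, take expectations, and pass to the two limits. ∎

### 5.3 Proof of Theorem 1: Symmetry Is Sufficient

Write $\Phi=\int\max\{f(v),f(\mathbf 1-v)\}\,dv$.

**First-Fit.** Start the system empty and suppose it is unstable. The number of jobs in a busy cycle then has infinite mean. So the expected fraction of the first $N$ jobs that find the system empty tends to $0$.

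Job $n+1$ finds the system empty with probability $\mathbb Ee^{-\lambda A_n(0)}$, and the expected idle time just before it is $\lambda^{-1}$ times this probability. Let $\nu$ be uniform on $\{1,\dots,N\}$, and let $N\to\infty$. Then $A_\nu(0)\to\infty$ in probability, and the expected total idle time is $o(N)$. Since $H_N\ge a_N$, we get $\liminf\mathbb EZ_\nu\ge1/\lambda$. The laws of $\nu$ and $\nu+i$ are within $i/N$ in total variation. Hence Lemma 3 applies along a subsequence, with $\zeta\ge1/\lambda$.

For $x\in\mathcal X$, set
$$w(x)=\begin{cases}0,&x\notin\Sigma,\\ \tfrac12,&x\in\Sigma\text{ and }\mathbf 1-x\in\Sigma,\\ 1,&x\in\Sigma\text{ and }\mathbf 1-x\notin\Sigma,\end{cases}$$
and let $w_\Sigma(v)=w(\lceil v\rceil)$. A nonempty collection with all $\lceil v_i\rceil\in\Sigma$ and weight below $1$ is a single job with $\mathbf 1-\lceil v\rceil\in\Sigma$. So the required property holds. Also $w(x)+w(\mathbf 1-x)\le1$.

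Let $q(x)=\mathbb P(\lceil V\rceil=x)$, and extend $f$ by zero. Lemma 3 gives
$$\frac1\lambda\le\frac12\sum_{x\in\mathcal X}\max\{q(x),q(\mathbf 1-x)\}\le\frac12\int\max\{f(v-\mathbf 1/K),f(\mathbf 1-v)\}\,dv .$$
Translation is continuous in $L^1$, so letting $K\to\infty$ gives $\lambda\Phi\ge2$. This is a contradiction.

**Best-Fit.** Let $s_i=\frac12-\frac i{2K}$ for $0\le i\le K$, and let $s_{-1}=\frac12$. Define
$$w_i(v)=\tfrac12\mathbb 1\{v>s_i\}+\tfrac12\mathbb 1\{v>1-s_{i-1}\}.$$
For every $s$ we have $\mu((s,1])+\mu((1-s,1])\le\Phi$. Hence $\mathbb Ew_i(V)\le\frac12\Phi+\frac12\mu((s_i,s_{i-1}])$. For $K$ large, there is thus $\gamma>0$ with $\lambda\mathbb Ew_i(V)\le1-\gamma$ for all $i$.

Let $N_i$ be the number of jobs present that are larger than $s_i$. Let $Y_i$ be the total $w_i$-weight present, so $N_i/2\le Y_i\le N_i$. Put $Y_{-1}=0$.

Suppose $i\ge1$ and $N_i\ge N_{i-1}+2$. Either the largest job exceeds $1-s_{i-1}$, or it leaves room for another job in $(s_i,s_{i-1}]$. In both cases the $w_i$-weight in service is at least $1$. The same holds for $i=0$ if $N_0\ge1$. In all other states, $Y_i\le2Y_{i-1}+1$.

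The generator $\mathcal G$ of the process therefore satisfies
$$\mathcal GY_i^2\le-2\gamma Y_i+4Y_{i-1}+\lambda+2 .$$
For $L=\sum_i(\gamma/4)^iY_i^2$ we obtain $\mathcal GL\le C-cN_K$ with $c>0$, where $N_K$ is the total number of jobs.

By Dynkin's formula, the time average of $\mathbb EN_K$ is bounded. From any state with $N_K\le M$, the system is empty one time unit later with probability bounded below. So the probability of being empty has a positive time average, and the renewal-reward theorem gives stability.

**Optimality.** If $f$ is symmetric, then $\Phi=1$ and $\mathbb EV=\frac12\mathbf 1$. If $d=1$ and $f(v)\le f(1-v)$ on $(0,\frac12)$, then $\Phi=2\mu((\frac12,1])$. In both cases $\lambda\Phi<2$ is necessary for stability, by Section 5.1. ∎

### 5.4 Inserting a Job into a Nearly Full System

In Sections 5.4–5.6 we take $d=1$, $f$ regular, and exponential durations, and we suppose that First-Fit has a saturating sequence. We view the stationary system from the arrival of job $0$. The triples $(\tau_n,V_n,D_n)$, $n\in\mathbb Z$, are then i.i.d., and $A_n$ and $Z_n$ are stationary in $n$. Jobs of negative index are called *earlier*.

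Let $\mathcal F_0$ be generated by the earlier jobs and $a_0$. Let $\mathcal F_n$ be generated by $\mathcal F_0$ and jobs $1,\dots,n$. Fix an $\mathcal F_0$-measurable time $t\ge a_0$.

The *reduced system* is obtained by deleting job $0$. Denote its profiles by $\tilde g_n$, with $\tilde g_0=g_{-1}$. A job $n\ge1$ is a *survivor* if, in the reduced system, it has not completed by time $t$. A survivor need not have arrived by then. Put
$$B_n(x)=|\{u\in[a_n,t):\tilde g_n(u)\ge x\}|.$$
This is nonincreasing in $n$ and in $x$, and it falls by at most $\tau_n+D_n$ at step $n$. Moreover,
$$\text{job }n\text{ survives if }D_n>B_{n-1}(V_n),\quad\text{and does not if }\tau_n+D_n<B_{n-1}(V_n).\tag{3}$$

**Lemma 4 (Insertion).** *Fix an integer $k\ge1$, a constant $c>0$, and a nonempty open interval $I\subset(0,b)$. In each system of the sequence, let $\kappa\ge0$ be a finite $(\mathcal F_n)$-stopping time. Let $E\in\mathcal F_\kappa$ be an event on which the following hold.*

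1. *Throughout $[t,t+1]$, exactly $k-1$ earlier jobs are in service, and they leave a constant gap $r$.*
2. *Every $v\in r-I$ satisfies $f(v)\ge c$, and $v>g_{-1}(u)$ for all $u\in[a_0,t)$.*
3. *Every survivor $n\le\kappa$ has $V_n\ge\sup I$.*

*Suppose that $(\mathbb 1_E,(B_\kappa(x))_{x\in\mathbb Q\cap[0,1]})$ converges in law to $(\mathbb 1_{E_\infty},B)$, with $B$ taking values in $[0,\infty]$. Let $S=\inf\{x:B(x)<\infty\}$, where $\inf\emptyset=1$. Then*
$$\mathbb P(E_\infty,\ S\in I\cup\{0\})=0 .$$

*Proof.* The pair $(V_0,D_0)$ is independent of the reduced system. Given that system, on $E$, the variable $W=r-V_0$ has density at least $c$ on $I$.

Consider the event $E\cap\{W\in I,\ D_0>1\}$. Job $0$ is not served before $t$, so the other jobs behave exactly as in the reduced system until then. Throughout $[t,t+1]$, job $0$ is the $k$th job in service and leaves the gap $W$. None of the jobs $1,\dots,\kappa$ is served in this interval.

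At any time there is at most one $k$th job in service. So, for any property $\mathcal P$ of the state, Campbell's formula gives
$$\mathbb P(\mathcal P)\ge\lambda\,\mathbb E\big[\,|\{u\in[t,t+1]:\mathcal P\text{ holds at }u\}|\,;\ E,\ W\in I,\ D_0>1\big].\tag{4}$$

Write $(\tau'_n,V'_n,D'_n)$ for the triple of job $\kappa+n$, $n\ge1$, and call these the *new* jobs. They are i.i.d. and independent of $\mathcal F_\kappa$. By Skorokhod's theorem, we may assume that the convergence in the statement is almost sure, and that $(\lambda\tau'_n,V'_n,D'_n)_{n\ge1}$ is the same sequence in every system.

*Step 1: $B(0)=\infty$ almost surely on $E_\infty$.* We have $B_\kappa(0)=(t-a_\kappa)^+$. If the claim failed, then with probability bounded below, $E$ would occur and no new job would arrive by time $t+1$. The unused capacity would then equal $W$ on $[t,t+1]$. By (4), this contradicts $\mathbb EG\to0$.

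Consequently, on $E$, any fixed number of new jobs arrive before $t$, apart from an event of vanishing probability.

*Step 2: $S\ne0$.* Suppose $p=\mathbb P(E_\infty,S=0)>0$, and fix a rational $y\in(0,b)$. On this event, infinitely many new jobs satisfy $V'\in(y/2,y)$ and $D'>B(y/2)+1$. Choose $T$ so that, with probability greater than $p/2$, the event occurs and more than $2/y$ of these jobs are among the first $T$.

Far enough along the sequence, they are all present throughout $[t,t+1]$. They cannot all be served. So at each time in this interval, the gap is at most $y$ once the scan has passed the first $T$ new jobs. That gap equals $W$ minus a subset sum of $V'_1,\dots,V'_T$.

Choose $\eta<y$ with $2^T\eta\le|I|/2$. The values of $W$ for which one of these differences lies in $[0,\eta]$ have measure at most $|I|/2$. By (4),
$$\liminf\mathbb P(\text{the scan visits }(\eta,y])\ge\lambda^*e^{-1}cp|I|/4 .$$
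The right side does not depend on $y$. For small $y$, this contradicts Lemma 1.

*Step 3: $S\notin I$.* Suppose $p=\mathbb P(E_\infty,S\in I)>0$, and fix an integer $J$. On this event $B$ is finite above $S$, and $f$ is positive on $I$. So almost surely there are indices $n_0<\dots<n_J$ and rationals $x_j$ such that:

- $S<x_j<V'_{n_j}<\sup I$ and $D'_{n_j}>B(x_j)$ for every $j$;
- for $j\ge1$, $V'_{n_j}$ is smaller than every $V'_i$ with $i\le n_{j-1}$ and $V'_i>S$.

Choose $T$ and then $y>0$ so that, with probability greater than $p/2$, these indices exist, $n_J\le T$, and the numbers $V'_1,\dots,V'_T,\sup I$ are pairwise more than $y$ apart.

On this event, far enough along the sequence, (3) shows that the new jobs $n_0,\dots,n_J$ survive. It also shows that no new job $n\le T$ with $V'_n<S$ survives. Call a new survivor a *record* if it is smaller than all new survivors before it. Each block $(n_{j-1},n_j]$ then contains a record, and the requirement of that record lies in $I$.

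Let $F$ be the event that $E$ occurs and that the first $T$ new jobs arrive before $t$, are separated as above, and include $J$ records with requirements in $I$. We have shown that $\liminf\mathbb P(F)\ge p/2$. The event $F$ is determined by $\mathcal F_\kappa$ and the history of the new jobs up to time $t$ in the reduced system. Given this information, the remaining durations of the new survivors are independent unit exponentials.

On $F$, suppose that $W\in(\xi+y/2,\xi+y]$, where $\xi$ is the requirement of one of the $J$ records. That record is then the first job to fit behind job $0$, and it leaves a gap in $(y/2,y]$. With probability $e^{-1}$, it stays in service until $t+1$. These $J$ intervals for $W$ are disjoint and lie in $I$. By (4),
$$\liminf\mathbb P(\text{the scan visits }(y/2,y])\ge\lambda^*e^{-2}cpJy/4 .$$
For large $J$, this contradicts Lemma 1. ∎

Let $A$ be a limit in law of $(A_0(x))_{x\in\mathbb Q\cap[0,1]}$, and put $S_A=\inf\{x:A(x)<\infty\}$.

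**Lemma 5.** *Almost surely, $S_A$ is not flexible. In particular, $S_A>0$ and $A(0)=\infty$.*

*Proof.* It suffices to show that every flexible $s$ has a neighborhood in which $S_A$ lies with probability zero.

Let $k=k(s)$. Choose $z$ slightly below $(1-s)/k$, and then $\delta>0$, so that
$$s+\delta<z-\delta,\qquad k(z+\delta)<1<(k+1)(z-\delta),$$
and so that the closed interval $C$ with center $1-s-(k-1)z$ and radius $kδ$ lies in $(z+\delta,b)$. Put $I=(s-\delta,s+\delta)\cap(0,1)$. Fix a rational $x_1\in(s+\delta,z-\delta)$ and a number $M>0$.

Let $E$ be the event that all of the following hold:

- $A_{-k-1}(x_1)\le M$ and $a_0-a_{-k-1}\le1$;
- jobs $-k,\dots,-1$ have requirements in $(z-\delta,z+\delta)$;
- $D_{-k}\in(M+1,M+2)$, and the other $k-1$ of these jobs have durations in $(2M+4,2M+5)$.

On $E$, let $t$ be the completion time of job $-k$. Elsewhere let $t=a_0$. Take $\kappa=0$.

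Write $H=H_{-k-1}$. On $E$, each of the $k$ jobs receives at most $M$ units of service before $H$. Hence $\max\{H,a_0\}<t\le H+M+3$, and the other $k-1$ jobs remain until after $t+1$. They fit together, so condition 1 of Lemma 4 holds, and $r-I\subset C$.

At every time in $[a_0,t)$, all $k$ jobs are present. Either one of them does not fit, or all of them are served. In both cases the gap is below $z+\delta$. This gives condition 2, with $c=\inf_Cf$. Condition 3 is vacuous.

On $E$, the difference $|B_0(x)-A_{-k-1}(x)|$ is bounded by a constant depending only on $M$ and $k$. So, in a joint limit, $S=S_A$ on $E_\infty$. All conditions defining $E$, other than the one on the stock, are independent of $A_{-k-1}$ and together have probability bounded below. Lemma 4 therefore gives
$$\mathbb P(|S_A-s|<\delta,\ A(x_1)<M)=0 .$$
Since $A(x_1)<\infty$ whenever $S_A<s+\delta$, letting $M\to\infty$ completes the proof. ∎

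Finally, $\lambda\mathbb EZ_0$ is the probability that the server is busy, which lies between $1-\mathbb EG$ and $1$. Hence
$$\mathbb EZ_0\to\mathbb EV.\tag{5}$$

### 5.5 Proof of Theorem 2: Symmetry Is Necessary

The symmetric case follows from Theorem 1. Assume that a saturating sequence exists and that $b=1$. We show that $f$ is symmetric. Call a job *large* if its requirement exceeds $\frac12$.

**Step 1: with high probability, $Z_0>0$ if and only if job $0$ is large.** For $b=1$, the flexible values are those in $[0,\frac12)$. By Lemma 5, $A_{-1}(x)\to\infty$ in probability for each $x<\frac12$. By (2), $\mathbb P(Z_0>0,V_0\le\frac12)\to0$.

Now (5) gives $\mathbb E[Z_0;V_0>\frac12]\to1/\lambda^*$. We also have $Z_0\le D_0$ and $\mu((\frac12,1])\le1/\lambda^*$. It follows that
$$\lambda^*\mu((\tfrac12,1])=1\tag{6}$$
and that $\mathbb E[D_0-Z_0;V_0>\frac12]\to0$. Hence $\mathbb P(Z_0=0,V_0>\frac12)\to0$.

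From now on, let $t=\max\{H_{-1},a_0\}$.

**Step 2: for each $x>\frac12$, with high probability $g_{-1}<x$ on $[a_0,t)$.** Fix $m$. With high probability, the equivalence in Step 1 holds for all of the jobs $-m,\dots,-1$. With probability close to $1$ for large $m$, one of them, say job $i$, has $V_i\in(\frac12,x)$.

Job $i$ is then present throughout $[a_i,H_i)$. Whether or not it is served, the gap after it is below $x$. At any time in $[a_0,t)$ from $H_i$ on, the oldest job is large, so the gap is below $\frac12$.

**Step 3: small survivors appear in nearly decreasing order.** Fix rationals $0<x<x'<\frac12$, and let $n^*$ be the first survivor with requirement at most $x'$. We claim that, with high probability,
$$V_{n^*}>x\quad\text{and}\quad a_{n^*}<t.\tag{7}$$

Let $Y_n$ be the integral of $\tilde g_n$ over the set whose measure is $B_n(x)$. Then $Y_n$ is nonincreasing, and $xB_n(x)\le Y_n\le B_n(x)$.

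A job with $V\in(x,x']$ and $D>1/x$ either survives or lowers $Y$ by more than $1$. So, for every integer $j$, the expected number of $n<n^*$ with $Y_n\in(j,j+1]$ is at most $C_0=e^{1/x}/\mu((x,x'])$.

Fix an integer $M$, and let $\kappa$ be the first $n\ge0$ with $Y_n\le M$. By (3), if (7) fails then $\tau_{n^*}+D_{n^*}\ge B_{n^*-1}(x)\ge Y_{n^*-1}$. Since $\lambda\ge1$,
$$\mathbb P((7)\text{ fails},\ \kappa\ge n^*)\le C_0\sum_{j\ge M}\mathbb P(\tau+D\ge j)\le2C_0\sum_{j\ge M}e^{-j/2}.$$
This is small for large $M$. It remains to show that $\mathbb P(\kappa<n^*)\to0$ for each fixed $M$.

Apply Lemma 4 with $k=1$, $r=1$, $I=(\eta,x')$, and
$$E=\{\kappa<n^*\}\cap\{g_{-1}<1-x'\text{ on }[a_0,t)\}.$$
Its three conditions hold for every $\eta\in(0,x')$. On $E$ we have $B_\kappa(x)\le M/x$, so $S\le x$ on $E_\infty$. Since $\eta$ is arbitrary, $\mathbb P(E_\infty)=0$. Together with Step 2, this proves (7).

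**Step 4: fits are almost exact.** Fix a rational $\delta\in(0,\frac18)$ and an integer $J$. Apply (7) to the finitely many cells $(x,x']$ of the grid of mesh $\delta/(J+1)$ that have $0<x<x'<\frac12$.

Suppose $W=1-V_0\in(2\delta,\frac12-\delta)$. By Step 2, with high probability job $0$ first enters service at $t$. It is then the oldest job throughout $[t,t+D_0)$.

The interval $(W-\delta,W]$ contains $J$ grid cells. By (7), with high probability each of them supplies a job that is present at $t$ and precedes every survivor of requirement at most $W-\delta$. While one of these $J$ jobs remains, the second job in service has requirement in $(W-\delta,W]$.

No two of these jobs are served together, because $2(W-\delta)>W$. Their remaining durations are independent unit exponentials. For large $J$, one of them therefore outlasts job $0$ with probability close to $1$.

Let $X_1$ and $X_2$ be the requirements of the first two jobs in service in steady state, set to $0$ if absent. Campbell's formula, followed by $J\to\infty$, gives
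$$\liminf\mathbb P(X_1+X_2>1-\delta)\ge\lambda^*\mu((\tfrac12+\delta,1-2\delta)).$$
By (6), the right side tends to $1$ as $\delta\to0$. So $X_1+X_2\to1$ in probability.

**Step 5: symmetry.** For any $\delta>0$, at most $1/\delta$ jobs larger than $\delta$ are in service. With high probability, none of them is in service besides the first two jobs. By (1), the expected number of smaller jobs in service is at most $\lambda^*\|f\|_\infty\delta$. So the expected number of jobs in service beyond the first two tends to $0$.

For continuous $\varphi$ on $[0,1]$, (1) now gives
$$\lambda^*\mathbb E\varphi(V)=\lim\mathbb E[\varphi(X_1)+\varphi(1-X_1)].$$
The right side is unchanged when $\varphi$ is replaced by $\varphi(1-\cdot)$. Hence $V$ and $1-V$ have the same law. ∎

### 5.6 Proof of Theorem 3: First-Fit

Suppose a saturating sequence exists. By (5) and Lemma 5, Lemma 3 applies with $\nu=0$ and $\zeta=\mathbb EV$.

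Given $\Sigma$, let $\sigma=\min\Sigma-1/K$, and define
$$w_\Sigma(v)=\begin{cases}1,&v>b-1/K,\\ \mathbb 1\{v>\sigma\}/k(\sigma),&\text{otherwise.}\end{cases}$$
Consider a nonempty collection with all $\lceil v_i\rceil\in\Sigma$ and weight below $1$. It has at most $k(\sigma)-1$ jobs, each of requirement at most $b-1/K$. It therefore leaves a gap of at least
$$1-(k(\sigma)-1)b+1/K\ge\min\Sigma ,$$
as Lemma 3 requires.

For the limiting set $\Sigma$ we have $S_A-1/K\le\sigma\le S_A$. Let $K\to\infty$ and use the left-continuity of $k(\cdot)$. Lemma 3 gives
$$\mathbb EV\le\mathbb E\left[\frac{\mu((S_A,1])}{k(S_A)}\right].$$
By Lemmas 5 and 2, the right side is strictly less than $\mathbb EV$. This is a contradiction. ∎

### 5.7 Proof of Theorem 3: Best-Fit

Suppose Best-Fit has a saturating sequence. The jobs larger than $y$ evolve as a Markov process of their own. In steady state, let $N(y)$ be their number and $G(y)$ the gap they leave. Put $p_\lambda(y)=\mathbb P(N(y)=0)$.

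The largest job is always in service. So (1) gives
$$0\le p_\lambda(y')-p_\lambda(y)\le\lambda\mu((y,y'])\qquad\text{for }y<y'.$$
Along a subsequence, $p_\lambda$ converges to a continuous nondecreasing function $p$. We have $p(b)=1$, and $p(0)=0$ because $p_\lambda(0)\le\mathbb EG$. Let $s=\max\{y:p(y)=0\}$, so that $s<b$.

**Step 1: tightness above $s$.** Let $\alpha(y)$ be the time since $N(y)$ was last zero. We claim that $\alpha(y_1)$ is tight for each $y_1\in(s,b]$.

Write $p_1=p(y_1)>0$. We descend from $b$, where $\alpha(b)=0$, to $y_1$ in finitely many steps $y\to y'$, each with $\lambda^*\mu((y',y])\le p_1/4$. Assume that $\alpha(y)$ is tight.

Let $\Theta(T)$ be the time in $[-T,0]$ during which $N(y)=0$. Let $\Lambda(T)$ be the total duration of the jobs in $(y',y]$ that arrive in $[-T,0]$. If $\alpha(y')=T$, then one of these jobs was in service whenever $N(y)=0$. Hence $\Theta(T)\le\Lambda(T)$.

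By the strong law, $\Lambda(T)<p_1T/2$ for all $T\ge T_0$, with probability tending to $1$ as $T_0\to\infty$, uniformly in $\lambda$. It suffices to prove the reverse inequality for $\Theta(T)$ in the same uniform sense. This is trivial for $y=b$.

For $y<b$, the process $N(y)$ alternates between exponential idle periods and i.i.d. busy periods $\beta$. The mean cycle length is $\ell=1/(\lambda\mu((y,1])p_\lambda(y))$, which is bounded above and away from zero. Also
$$\mathbb P(\alpha(y)>T)=\mathbb E(\beta-T)^+/\ell .$$
So the tightness of $\alpha(y)$ makes the busy periods uniformly integrable.

Chung's theorem [10] states that, over a uniformly integrable family of laws, sample means converge almost surely and uniformly. That is, $\mathbb P(\sup_{n\ge m}|\bar X_n-\mathbb EX|>\varepsilon)\to0$ uniformly over the family as $m\to\infty$. Apply it to the cycles read backward from time $0$, after the tight initial piece. It gives $\Theta(T)/T\to p_\lambda(y)$ in the same uniform sense. Since $\lim p_\lambda(y)\ge p_1$, the claim follows.

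Thus, for $y>s$, the jobs larger than $y$ that are present arrived within a tight amount of time. In particular, $N(y)$ is tight. Requirements have a density, so for small $\eta$ the following also hold with probability as close to $1$ as we wish: these jobs' requirements are pairwise more than $\eta$ apart, and no subset of them has its sum in $[1-\eta,1]$.

**Step 2: $s>0$.** Suppose $s=0$, and choose $y>0$ with $\lambda^*\mu((0,y])\le\frac14$. By (1) and Step 1, there is $\eta>0$ such that, with probability at least $\frac12$, no job of requirement at most $y$ is in service and $G(y)>\eta$. This contradicts $\mathbb EG\to0$.

**Step 3: many jobs lie just above $s$.** From a state with $N(y)\le M$, we have $N(y)=0$ one time unit later with probability at least some $c_M>0$ that does not depend on $y$ or $\lambda$. Hence $\mathbb P(N(y)\le M)\le p_\lambda(y)/c_M$.

Now $p(y)\to0$ as $y\downarrow s$, while $N(y')$ is tight for $y'>s$. So for all $y'>s$, $J$ and $\varepsilon>0$, there is $y_1\in(s,y')$ with
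$$\liminf\mathbb P(N(y_1)-N(y')\ge J)\ge1-\varepsilon.\tag{8}$$

**Step 4: $s$ is flexible.** Let $k=k(s)$ and $0<\eta<1-s$. By (8), with high probability some job in $(s,s+\eta]$ is not served, and so $G(s)<s+\eta$.

Fewer than $k$ jobs, each of requirement at most $b-\eta$, leave a gap of at least $s+\eta$. So with high probability, either $k$ jobs larger than $s$ are in service or a job larger than $b-\eta$ is. Apply (1) and let $\eta\to0$. This gives $\lambda^*\mu((s,1])\ge k$. By Lemma 2, $s$ is flexible.

**Step 5: too many small gaps.** Let $z=(1-s)/k\in(s,b)$. Choose $\delta>0$ so that
$$C=[z-(k+1)\delta,\ z+(k+1)\delta]\subset(s+2\delta,b).$$
Choose $M$ with $\mathbb P(N(s+\delta)\le M)\ge\frac34$ along the sequence.

Fix $J$. By (8) and Step 1, there are $y_1\in(s,s+\delta)$ and $y\in(0,\delta)$ such that, far enough along the sequence, the following hold together with probability at least $\frac12$:

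- $N(s+\delta)\le M$;
- at least $J$ jobs lie in $(y_1,s+\delta]$;
- the requirements of all jobs larger than $y_1$ are pairwise more than $y$ apart.

From such a state, consider this evolution of the jobs larger than $s$ over one time unit. The largest job completes $N(s+\delta)$ times in succession. Then $k$ jobs arrive, with requirements $v_1,\dots,v_k\in C$. Nothing else happens.

The total transition rate of these jobs is at most $\lambda^*+1/s$. So this evolution has probability density at least $c_1\prod_if(v_i)$, where $c_1=e^{-\lambda^*-1/s}/(M+k)!$.

Take $v_1,\dots,v_{k-1}\in(z-\delta,z+\delta)$. Take $v_k$ so that $W=1-\sum_iv_i$ lies in $(\xi+y/2,\xi+y]$, where $\xi$ is the requirement of one of the $J$ jobs. Then $v_k\in C$. The $k$ new jobs are scanned first and all fit. The job $\xi$ is served next, and it leaves a gap in $(y/2,y]$.

The $J$ intervals for $W$ are disjoint, and $f$ is bounded below on $C$. By stationarity,
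$$\liminf\mathbb P(\text{the scan visits }(y/2,y])\ge c_2Jy ,$$
where $c_2>0$ does not depend on $J$ or $y$. For large $J$, this contradicts Lemma 1. ∎

## 6 Comparison with Reported Simulations

We ran no simulations. In [1], First-Fit appeared stable at high load for the densities $2-2v$ and $\frac83(1+v)^{-3}$. Theorem 3 applies to both. It does not bound the size of the loss from below numerically, so the loss may be too small to detect in runs of $10^6$ jobs.

The same paper reports a small empirical stability region for Best-Fit under symmetric densities. Theorem 1 shows that Best-Fit, as defined in its appendix, is stable for every $\lambda<2$ in those cases. We have not determined the source of this discrepancy.

## 7 Conclusion

For one resource and exponential durations, we have settled the throughput-optimality of First-Fit and Best-Fit for all symmetric densities and all bounded decreasing densities. For First-Fit, symmetry suffices in every dimension and for general durations. In the one-resource exponential model, it is also necessary for approaching full utilization when the density is bounded and locally bounded away from zero on $(0,1)$.

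Our negative results do not cover unbounded densities, non-exponential durations or several resources. We have not proved the analogue of Theorem 2 for Best-Fit, and none of our results concerns nonpreemptive versions of the policies. It would also be valuable to quantify the throughput that greedy packing loses.

## References

1. H. Yao, W. Kowalik, I. Grosof. Throughput-optimal multiresource-job scheduling with continuous requirement distribution. arXiv:2605.21715, 2026.
2. K. Psychas, J. Ghaderi. Scheduling jobs with random resource requirements in computing clusters. *IEEE INFOCOM*, 2019. arXiv:1901.05998.
3. E. G. Coffman, Jr., A. L. Stolyar. Bandwidth packing. *Algorithmica* 29, 2001.
4. M. Lelarge. Online bandwidth packing with symmetric distribution. *DMTCS Proceedings, Analysis of Algorithms*, 2007.
5. S. T. Maguluri, R. Srikant, L. Ying. Stochastic models of load balancing and scheduling in cloud computing clusters. *IEEE INFOCOM*, 2012.
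6. P. W. Shor. The average-case analysis of some on-line algorithms for bin packing. *Combinatorica* 6, 1986.
7. J. L. Bentley, D. S. Johnson, F. T. Leighton, C. C. McGeoch. An experimental study of bin packing. *Allerton Conference*, 1983.
8. C. Kenyon, M. Mitzenmacher. Linear waste of Best Fit bin packing on skewed distributions. *Random Structures & Algorithms* 20, 441–464, 2002.
9. A. Dimakis, J. Walrand. Sufficient conditions for stability of longest-queue-first scheduling: second-order properties using fluid limits. *Advances in Applied Probability* 38, 2006.
10. K. L. Chung. The strong law of large numbers. *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, 1951.
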